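# How Accurate Can Optimizing $f$-divergence Be with Label Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Liu (2021) learn from noisy labels by maximizing an $f$-divergence between the joint and the product distribution of predictions and labels. We determine how far this method can be improved by the choice of $f$. For $K$ balanced classes, we score $f$ by the worst-case ratio of the clean error of the selected classifier to the best clean error in the hypothesis space, both after relabeling the outputs. If each class is mislabeled with probability at most $\eta<1/2$, the best ratio over all convex $f$ is
$$\frac{\log_2(1+K\eta)+O(1)}{2\,(1-H_2(\eta))},$$
where $1-H_2(\eta)$ is the capacity of the binary symmetric channel. A truncated KL divergence attains it. Under uniform off-diagonal noise, Total Variation is known to be robust, yet its ratio is $K/2$. This is optimal when the noise rate is unrestricted, while at any fixed positive bound on the rate the optimum is $\frac12\log_2K+O(1)$. We also give matching bounds for symmetric noise, for bias correction and for sparse noise.

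## 1 Introduction

Training labels are often wrong, at rates that are seldom known. Wei and Liu (2021) proposed a family of objectives that do not use these rates. One picks a convex function $f$ and solves
$$\hat h\in\arg\max_{h\in\mathcal H}\;D_f\big(\tilde P_{h\times\tilde Y}\,\|\,\tilde Q_{h\times\tilde Y}\big),\tag{1}$$
where $\tilde P$ and $\tilde Q$ are the joint and the product distribution of the prediction $h(X)$ and the noisy label $\tilde Y$. They proved that uniform off-diagonal noise does not move the maximizer of Total Variation (TV), and that TV recovers the Bayes classifier for two balanced classes.

With more classes, even the clean maximizer can be inaccurate, so robustness does not bound the error. We therefore ask which factor $C$ can be guaranteed in $\mathrm{err}(\hat h)\le C\inf_{h\in\mathcal H}\mathrm{err}(h)$. Our contributions are the following.

- We prove lower bounds on $C$ that hold for every convex $f$, with no smoothness assumption. The main one shows that an unknown noise matrix forces a loss logarithmic in $K$.
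- We construct divergences that match these bounds. One of them tolerates every class-conditional noise matrix with flip rates below $1/2$ and uses no noise parameters.
- We show what the robustness of TV costs. With $1000$ classes and uniform off-diagonal noise of total rate at most $1/2$, TV has factor $500$, while an explicit divergence has factor below $6.7$.

| Noise | Best factor over all $f$ | Divergence |
|---|---|---|
| Arbitrary, flip rates $\le\eta<1/2$ | $\dfrac{\log_2(1+K\eta)+O(1)}{2(1-H_2(\eta))}$ | truncated KL |
| Uniform off-diagonal, bounded rate | $\frac12\log_2K+O(1)$ | truncated power |
| Uniform off-diagonal, any rate | exactly $K/2$ | TV |
| Symmetric, unknown rate | $2-\Theta(1/K)$ | one-sided power |
| None, or exactly corrected | exactly $3/2-1/K$ | hockey-stick |
| Sparse, $e_1+e_2\le\eta<1$ | $\Theta(1/(1-\eta))$ | hockey-stick |

*Table 1: Summary of Theorems 1–5.*

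### 1.1 Related works

Other objectives that need no noise rates include the determinant loss (Xu et al., 2019) and peer loss (Liu and Guo, 2020). For objective (1), Zhu et al. (2022) bounded how much binary label noise can disturb the order given by the KL divergence. Their guarantee concerns clean divergence and not clean error. Novello and Tonello (2025) use $f$-divergences for a different objective, which estimates the posterior. Nguyen et al. (2009) and Duchi et al. (2018) characterized when two divergences rank all quantizers identically. We quantify the loss when the ranking differs from that of the error.

There is a long literature bounding error by a given information measure; see Ben-Bassat (1978) and Sason and Verdú (2018). The best earlier factor we know for (1) follows from Cover and Hart (1967): quadratic entropy lies between the error and twice the error, so Pearson $\chi^2$ has factor at most $2$ under symmetric noise. We know of no earlier quantitative lower bound on the factor that covers all $f$.

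Our proofs borrow three classical ideas. The first is the extremal role of posteriors that are uniform on a subset (Kovalevsky, 1968; Feder and Merhav, 1994). The second is the log-sum proof of Fano's inequality. The third is the representation of $f$ as a mixture of hockey-stick functions $(v-x)_+$ (Liese and Vajda, 2006).

## 2 Scoring an $f$-divergence under label noise

Throughout, $K\ge3$ and $Y$ is uniform on $[K]$. Classifiers take values in $[K]$. Given $Y=i$, the noisy label is drawn from row $T_i$ of a stochastic matrix $T$, independently of $X$. Its marginal is $\tilde\pi=\frac1K\sum_iT_i$. The function $f:(0,\infty)\to\mathbb R$ is convex, $f(1)=0$, and $f(0)$ is the possibly infinite limit at $0$. We write $D(h)$ for the objective in (1).

### 2.1 Noise models

- **Arbitrary**, $\mathcal A_\eta$ with $\eta<1/2$: $T_{ii}\ge1-\eta$ for all $i$.
- **Uniform off-diagonal**, $\mathcal U$: $T_{ij}=e_j$ for $i\ne j$, and $\lambda:=1-\sum_je_j>0$. The subfamily with $\sum_je_j\le\eta$ is $\mathcal U_\eta$.
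- **Symmetric**, $\mathcal S$: the matrices in $\mathcal U$ with all $e_j$ equal.
- **Sparse**, $\mathcal P_\eta$ with $K$ even and $\eta<1$: the classes form disjoint pairs. In each pair the first class flips to the second with probability $e_1$, and the second to the first with probability $e_2$, where $e_1+e_2\le\eta$.

The last three are the models of Wei and Liu.

### 2.2 How good is $\hat h$?

An $f$-divergence ignores the names of the outputs, so we measure error after the best relabeling. Let $p$ be the random posterior vector of $Y$ given $h(X)$, and put
$$\mathrm{err}(h):=\min_{\ell:[K]\to[K]}\mathbb P\big(\ell(h(X))\ne Y\big)=\mathbb E\big[1-\max_yp_y\big].$$

**Definition 1.** For a family $\mathcal T$ of noise matrices, the *factor* $R_f(\mathcal T)$ is the least $C\ge1$ such that
$$\mathrm{err}(\hat h)\le C\inf_{h\in\mathcal H}\mathrm{err}(h)$$
for every $T\in\mathcal T$, every balanced distribution, every $\mathcal H$ and every maximizer $\hat h$. It is $\infty$ if no such $C$ exists. The optimal factor is $R^\star(\mathcal T):=\inf_fR_f(\mathcal T)$.

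Under $\mathcal U$ we have $\tilde P-\tilde Q=\lambda(P-Q)$, where $P,Q$ are the clean distributions, so the best relabeling can be read from noisy data. Under $\mathcal A_\eta$ one can relabel by the most frequent noisy label. This misses the most likely class $i$ only if $(1-\eta)p_i\le1/2$, so it costs at most a further factor $(2-2\eta)/(1-2\eta)$.

## 3 The divergence gap with noisy labels

We compare each classifier with the perfect one, whose objective we denote by $D(Y)$. Let $u_S$ be the uniform distribution on $S\subseteq[K]$, and define
$$\Phi_y(p):=\tilde\pi_y\Big[\sum_ip_i\,f\Big(\frac{T_{iy}}{\tilde\pi_y}\Big)-f\Big(\frac{(pT)_y}{\tilde\pi_y}\Big)\Big],\qquad\Phi:=\sum_y\Phi_y .$$

**Lemma 1.** Let $f(0)<\infty$. Each $\Phi_y$ is concave, nonnegative and zero at point masses, and $D(Y)-D(h)=\mathbb E\,\Phi(p)$. If $L>0$ and
$$\Phi(u_S)\ge L\,(1-1/|S|)\ \text{ for all }S,\qquad\Phi(p)\le U\,(1-\max_yp_y)\ \text{ for all }p,$$
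then $R_f(\{T\})\le U/L$.

Our main lower bounds compare two kinds of mistake. One classifier merges two classes, and the other leaks a small part of one class into all other outputs. A good divergence must not charge much less for merging than for leaking. Put
$$F(t):=\tfrac1K\big[f(1+(K-1)t)+(K-1)f(1-t)\big],\qquad p^a:=(1-\tfrac1K)\,u_{\{a\}}+\tfrac1K\,u_{\{K\}} .$$

**Lemma 2.** Suppose that no other class flips to class $K$, and that $R_f(\{T\})\le C<\infty$. Then $f(0)<\infty$. For distinct $i,j<K$ we have $\Phi(u_{\{i,j\}})>0$ and
$$T_{KK}F(1)+\frac K{K-1}\sum_{a<K}\Phi_a(p^a)\;\le\;2C\,\Phi(u_{\{i,j\}}).\tag{2}$$

All proofs are in the Appendix.

## 4 How accurate can $D_f$ be?

### 4.1 Arbitrary noise

Let $H_2$ be the binary entropy in bits.

**Theorem 1.** For all $K\ge3$ and $0\le\eta<1/2$,
$$\frac{\log_2(1+K\eta)-3}{2(1-H_2(\eta))}\;\le\;R^\star(\mathcal A_\eta)\;\le\;\frac{\log_2(1+K\eta)+6}{2(1-H_2(\eta))}.$$
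The upper bound holds for $f(v)=v\ln\max\{v,\delta\}-\ln\max\{1,\delta\}$ with $\delta=\frac K{20(1+K\eta)}$. The fixed choice $\delta=1/20$ has factor at most $\frac{\log_2K+6}{2(1-H_2(\eta))}$ for all $\eta$ simultaneously.

The lower bound has a simple source. Leaking is charged roughly the total curvature of $f$ on $[1,K]$. Merging two easily confused classes is charged only the curvature near one likelihood ratio $v$. The noise can place $v$ anywhere in $[1/\eta,K/2]$, so $f$ must spread its curvature over all these scales. KL spreads it evenly.

This loss belongs to the objective (1). Minimizing the noisy 0–1 loss over all relabelings charges each mistake $T_{ii}-T_{ij}\in[1-2\eta,1]$, and so has factor at most $1/(1-2\eta)$ for every $K$.

### 4.2 Uniform off-diagonal noise: what does robustness cost?

Let $r:=\frac{K-2}{2K-2}<\frac12$, and let $\sigma\in(0,1)$ solve $r^\sigma=2r$. Then $\sigma\le\frac1{(K-2)\ln2}$ and $\sigma=\frac1{K\ln2}+O(K^{-2})$.

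**Theorem 2.** For $0\le\eta<1$, put $B:=1+\frac{K\eta}{1-\eta}$ and $V:=\frac{K-1}2(1-B^{-\sigma})$.

(a) We have
$$V-\tfrac12\;\le\;R^\star(\mathcal U_\eta)\;\le\;1+\tfrac{K-2}2\,(1-B^{-\sigma}+\sigma)\;\le\;V+2 .$$
For fixed $\eta\in(0,1)$, this is $\frac12\log_2K+O(1)$.

(b) If $K\ge2\log_2B+3$, a single matrix $T\in\mathcal U_\eta$ has $R^\star(\{T\})\ge V-1$.

(c) $R^\star(\mathcal U)=K/2$, and TV has factor exactly $K/2$ at every $T\in\mathcal U$. If $f$ is differentiable at $1$, then $R_f(\mathcal U)=\infty$.

Since $V\le\log_2B$, the factor of TV has the optimal order only when $1-\eta$ is exponentially small in $K$. For $\eta=1/2$ and $K=10,100,1000$, the upper bound in (a) is below $2.8$, $4.9$ and $6.7$, against $5$, $50$ and $500$ for TV. Part (b) shows that tuning $f$ to the true noise matrix does not remove the logarithm.

### 4.3 Symmetric noise

**Theorem 3.** We have $2-11/K\le R^\star(\mathcal S)\le2-\sigma$, and the upper bound holds for $f(v)=(v-1)_+^{2-\sigma}$. If $K\ge5$ and classifiers may use one extra output symbol, the optimal factor is exactly $2-\sigma$.

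Thus the Cover–Hart factor $2$ can be improved, but only by $\Theta(1/K)$ when the noise rate is unknown.

### 4.4 How much does bias correction help?

Given the true rates of a matrix in $\mathcal U$, the bias correction of Wei and Liu turns (1) into a multiple of the clean divergence. Its limit is therefore the case $T=I$ below.

**Theorem 4.** Every $T\in\mathcal U$ has $R^\star(\{T\})\ge\frac32-\frac1K$. Equality holds for $T\in\mathcal S$, including $T=I$, and is attained by
$$f(v)=\Big(v-1-\lambda\,\tfrac{(K-1)(K-2)}{3K-2}\Big)_+.$$

One pair of classifiers proves this lower bound for all $f$ and all $T\in\mathcal U$ at once. Hence it also applies when $f$ is chosen after seeing the data.

### 4.5 Sparse noise

Wei and Liu report poor accuracy under heavy sparse noise and leave its explanation open. The next theorem gives an obstruction that no choice of $f$ avoids.

**Theorem 5.** For even $K\ge4$,
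$$\frac{2-\eta}{2(1-\eta)}\le R^\star(\mathcal P_\eta)\le\frac2{1-\eta},$$
and the upper bound holds for $f(v)=(v-K/2)_+$. TV has infinite factor whenever $e_1=e_2\ge1/K$.

At their MNIST rates $(e_1,e_2)=(0.7,0.2)$, the proof gives a classifier with error $1/2$ that every $f$ scores at least as highly as one with error $11/96$.

**Remark.** The appendix of Wei and Liu states a decoupling identity for sparse noise, which would make noisy TV proportional to clean TV. The example for TV in A.7 shows that this identity fails for $K\ge4$. Its proof replaces an expectation restricted to one pair of classes by an unrestricted one. Their binary and uniform off-diagonal identities are unaffected.

## 5 Conclusion

We found the best error guarantee available to any $f$-divergence in each noise model of Wei and Liu, and under arbitrary class-conditional noise. The results concern the population objective with hard predictions and balanced classes, and they are worst case over $\mathcal H$. The optimal factors when $\mathcal H$ contains all classifiers may be smaller, and we leave them open.

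## A Proofs

### A.1 Conventions and proofs of the lemmas

Any two randomized functions of $Y$ become deterministic classifiers if we let them be the two coordinates of $X$. Taking $\mathcal H$ to consist of these two, a finite factor $C$ implies
$$\mathrm{err}(h)>C\,\mathrm{err}(h')\ \Longrightarrow\ D(h)<D(h').\tag{3}$$

The function $F$ is convex and nonnegative, with $F(0)=0$. Hence $F$ and $\Psi(t):=F(t)/t$ are nondecreasing. Since $(K-1)r=K/2-1$ and $f(1-rt)\le rf(1-t)$, we also have
$$\tfrac1K\big[2f(1+(K/2-1)t)+(K-2)f(1-t)\big]\ge2F(rt).\tag{4}$$

**Proof of Lemma 1.** The properties of $\Phi_y$ follow from convexity of $f$. The identity follows from $\mathbb E\,p=u_{[K]}$.

Let $S_m$ index the $m$ largest coordinates of $p$. Then $p$ is a convex combination of the $u_{S_m}$, and $1-\max_yp_y$ is the same combination of the numbers $1-1/m$. Concavity gives $\Phi(p)\ge L(1-\max_yp_y)$. Therefore, for every $h\in\mathcal H$,
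$$L\,\mathrm{err}(\hat h)\le D(Y)-D(\hat h)\le D(Y)-D(h)\le U\,\mathrm{err}(h).$$
This argument does not use the number of outputs. ∎

**Proof of Lemma 2.** Let $h$ output $Y$, except that it merges classes $i$ and $j$. Its error is $1/K$, so (3) gives $D(h)<D(Y)$. The noisy label $K$ never occurs on the merged output, so $f(0)=\infty$ would give $D(h)=\infty$. Hence $f(0)<\infty$ and
$$0<D(Y)-D(h)=\tfrac2K\,\Phi(u_{\{i,j\}}).$$

For $\theta<1/C$, let $h'$ output $Y$, except that with probability $\theta$ it sends class $K$ to a uniformly random other output. Its error is $\theta/K$. Each output $a<K$ has the same mass $w$ and has posterior $(1-\varepsilon)u_{\{a\}}+\varepsilon u_{\{K\}}$, where
$$\varepsilon=\frac\theta{K-1+\theta}\le\frac1K,\qquad(K-1)w\varepsilon=\frac\theta K.$$
By concavity, $\Phi$ at this posterior is at least $K\varepsilon\,\Phi(p^a)$. So (3) gives
$$\frac\theta{K-1}\sum_{a<K}\Phi(p^a)\le D(Y)-D(h')<\frac2K\,\Phi(u_{\{i,j\}}).$$
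Finally, $\Phi(p^a)\ge\Phi_a(p^a)+\Phi_K(p^a)$ and $\Phi_K(p^a)=T_{KK}F(1)/K$. Let $\theta\uparrow1/C$. ∎

### A.2 Proof of Theorem 1: arbitrary noise

Write $\kappa:=(1-H_2(\eta))\ln2$ and $\Delta:=1-2\eta$.

**Lower bound.** The claim is trivial if $K\eta\le7$, so assume $K\eta>7$. Let $R_f(\mathcal A_\eta)\le C<\infty$.

Adding a multiple of $v-1$ to $f$ changes none of $D$, $\Phi$ and $F$. We may therefore assume that the right derivative of $f$ at $1$ is zero. Then $f\ge0$, and there is a nonnegative measure $\mu$ on $(1,K)$ with
$$f(v)=\int(v-x)_+\,d\mu(x)\qquad(1\le v\le K).$$
In particular, $F(1)\ge M:=f(K)/K=\int(1-x/K)\,d\mu(x)$.

Consider the following matrix in $\mathcal A_\eta$. Classes $1$ and $2$ flip to each other with probability $\eta$. Each of the classes $3,\dots,K-1$ flips to each of $1$ and $2$ with probability $\xi\in[0,\eta/2]$. There are no other flips. Then
$$\tilde\pi_1=\tilde\pi_2=\frac1{2v},\qquad v=\frac K{2+2(K-3)\xi}.$$
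As $\xi$ varies, $v$ takes every value in $[1/\eta,K/2]$. For such $v$, the points $v$ and $(1\pm\Delta)v$ lie in $[2,K]$.

Only columns $1$ and $2$ contribute to $\Phi(u_{\{1,2\}})$, which equals $J(v)/(2v)$ with
$$J(v):=f((1+\Delta)v)+f((1-\Delta)v)-2f(v)=\int\big(\Delta v-|v-x|\big)_+\,d\mu(x).$$
Lemma 2 gives $J(v)>0$, and hence $M>0$. It also gives
$$M\le C\,J(v)/v\qquad\text{for all }v\in[1/\eta,K/2].\tag{5}$$

For every $x>0$, splitting the following integral at $v=x$ gives
$$\int_0^\infty\frac{(\Delta v-|v-x|)_+}{v^2}\,dv=\big[(1+\Delta)\ln(1+\Delta)-\Delta\big]+\big[\Delta+(1-\Delta)\ln(1-\Delta)\big]=2\kappa .$$
The integrand vanishes unless $x<2v$, and in that case $1-2v/K\le1-x/K$. Multiply (5) by $(1-2v/K)/v$ and integrate over $[1/\eta,K/2]$. Tonelli's theorem yields
$$M\big(\ln(K\eta/2)-1\big)\le2\kappa\,C\int(1-x/K)\,d\mu(x)=2\kappa\,CM .$$
Divide by $M$. Since $K\eta>7$, we have $\log_2(K\eta)-\log_2(2\mathrm e)\ge\log_2(1+K\eta)-3$, which proves the bound.

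**Upper bound.** Fix any $0<\delta\le\frac K{20(1+K\eta)}$. This range includes $1/20$. Since $\tilde\pi_y\le(1+K\eta)/K$, the numbers $c_y:=\delta\tilde\pi_y$ are at most $1/20$. Let $\omega_y(s):=s\,(\ln(s/c_y))_+$. Affine terms cancel in $\Phi_y$, so
$$\Phi_y(p)=\sum_ip_i\,\omega_y(T_{iy})-\omega_y((pT)_y).$$
We verify the conditions of Lemma 1 with $U=1+\ln(K/\delta)$ and $L=2\kappa$.

*The constant $U$.* Since $T_{jy}\le K\tilde\pi_y$, every row satisfies $\sum_y\omega_y(T_{jy})\le\ln(K/\delta)$. Let $i$ maximize $p_i$. As $\omega_y$ is nondecreasing,
$$\omega_y((pT)_y)\ge\omega_y(p_iT_{iy})\ge p_i\,\omega_y(T_{iy})-T_{iy}\,p_i\ln(1/p_i).$$
Sum over $y$ and use $p_i\ln(1/p_i)\le1-p_i$. This gives $\Phi(p)\le U(1-p_i)$.

*The constant $L$.* Let $|S|=m\ge2$ and $s_y:=(u_ST)_y$. Put
$$a:=\frac1m\sum_{y\in S}T_{yy}\ge1-\eta,\qquad b:=\frac1m\sum_{i,y\in S,\ i\ne y}T_{iy}\le\eta .$$
Apply the log-sum inequality separately to the diagonal and the off-diagonal terms:
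$$I_S:=\frac1m\sum_{i,y\in S}T_{iy}\ln\frac{T_{iy}}{s_y}\;\ge\;a\ln\frac{ma}{a+b}+b\ln\frac{mb}{(m-1)(a+b)} .$$
The partial derivatives of the right side are the two logarithms. For $a\ge b$, it is therefore nondecreasing in $a$ and nonincreasing in $b$. Evaluating at $(1-\eta,\eta)$ gives
$$I_S\ge\kappa+\ln(m/2)-\eta\ln(m-1).$$

The difference $\omega_y(s)-s\ln(s/c_y)$ lies in $[0,c_y/\mathrm e]$ and vanishes for $s\ge c_y$. Keeping only the columns in $S$, we get $\Phi(u_S)\ge I_S-m/(20\mathrm e)$. If $m=2$, then $s_y\ge1/4>c_y$ for $y\in S$, so nothing is lost and $\Phi(u_S)\ge I_S\ge\kappa$, as required.

For $m=3,4,5$ we claim that
$$\ln(m/2)-\eta\ln(m-1)-\frac m{20\mathrm e}\;\ge\;\frac\kappa3,\ \ \frac\kappa2,\ \ \kappa\quad\text{respectively}.$$
The left side is affine in $\eta$ and $\kappa$ is convex, so it suffices to check the endpoints. At $\eta=0$ we have $\kappa=\ln2$, and the left sides exceed $0.35$, $0.61$ and $0.82$. At $\eta=1/2$ we have $\kappa=0$, and they exceed $0.003$, $0.07$ and $0.13$.

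Thus $\Phi(u_S)\ge2\kappa(1-1/m)$ for $m\le4$, and $\Phi(u_S)\ge2\kappa$ for $m=5$. For $m>5$, the vector $u_S$ is an average of uniform distributions on five-element sets, so concavity gives $\Phi(u_S)\ge2\kappa$.

By Lemma 1, the factor is at most $\log_2(\mathrm eK/\delta)\big/\big(2(1-H_2(\eta))\big)$. Both upper bounds follow from $\log_2(20\mathrm e)<6$. ∎

### A.3 A lemma for uniform off-diagonal noise

For $T\in\mathcal U$, put $t_y:=1/(1+Ke_y/\lambda)\in(0,1]$. Then $\tilde\pi_y=\lambda/(Kt_y)$ and $(pT)_y/\tilde\pi_y=1+t_y(Kp_y-1)$. Thus
$$D(h)=\mathbb E\sum_yG_y(p_y),\qquad G_y(s):=\frac\lambda{Kt_y}\,f\big(1+t_y(Ks-1)\big).\tag{6}$$
Moreover $\Phi_y(p)=\phi_y(p_y)$, where $\phi_y(s):=sG_y(1)+(1-s)G_y(0)-G_y(s)$. Under symmetric noise, $t_y=\lambda$ for all $y$.

Let $r_m:=\frac{K-m}{m(K-1)}$. Then $r_2=r$ and $1-r_m=\frac K{K-1}(1-\frac1m)$.

**Lemma 3.** Let $g(t)=t\psi(t)$ be convex and nonnegative on $[0,\infty)$, with $g(0)=0$, and differentiable at each $t_y$. Let $f(v)=g\big((v-1)_+/(K-1)\big)$, and put
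$$U_0:=\max_y\psi(t_y)+\max_yt_y\psi'(t_y),\qquad L_0:=\min_{y,\ 2\le m\le K}\frac{\psi(t_y)-mr_m\psi(r_mt_y)}{1-r_m},$$
where the subtracted term is $0$ for $m=K$. If $L_0>0$, then $R_f(\{T\})\le U_0/L_0$.

*Proof.* With $x_y:=(Kp_y-1)_+/(K-1)$ we have
$$\phi_y(p_y)=\frac\lambda K\big[p_y\psi(t_y)-x_y\psi(t_yx_y)\big].$$
At $p=u_S$ with $|S|=m$, we have $x_y=r_m$ on $S$. Hence $\Phi(u_S)\ge\frac\lambda{K-1}L_0(1-\frac1m)$.

For general $p$, let $i$ maximize $p_i$, so that $1-x_i=\frac K{K-1}(1-p_i)$. The tangent to $g$ at $t_i$ gives $x_i\psi(t_ix_i)\ge\psi(t_i)-g'(t_i)(1-x_i)$. Dropping the subtracted terms for $y\ne i$, we obtain
$$\Phi(p)\le\frac\lambda K(1-p_i)\Big[\max_y\psi(t_y)-\psi(t_i)+\frac K{K-1}g'(t_i)\Big]\le\frac\lambda{K-1}\,U_0\,(1-p_i),$$
because $g'(t)=\psi(t)+t\psi'(t)$. Apply Lemma 1. ∎

### A.4 Proof of Theorem 2: uniform off-diagonal noise

**Upper bounds.** For $T\in\mathcal U_\eta$, every $t_y$ lies in $[1/B,1]$. Take
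$$\psi(t)=(1-z(t))_+,\qquad z(t):=(1-\tfrac2K)(Bt)^{-\sigma}.$$
Then $t\psi(t)$ is convex, being the positive part of $t-ct^{1-\sigma}$ with $c>0$. Also
$$U_0\le1-(1-\tfrac2K)B^{-\sigma}+(1-\tfrac2K)\sigma.$$

We show that $L_0\ge2/K$. Fix $t\in[1/B,1]$ and $m$. If the subtracted term in Lemma 3 vanishes, the numerator is $\psi(t)\ge2/K$. Otherwise $z=z(t)$ lies in $[0,r_m^\sigma]$, and the numerator equals $1-z-mr_m(1-zr_m^{-\sigma})$. This is affine in $z$, so we check the two ends.

- At $z=0$ it equals $1-mr_m=\frac mK(1-r_m)$.
- At $z=r_m^\sigma$ it equals $1-r_m^\sigma$. Since $x^\sigma$ is concave and $r_m\le r$, this is at least $\frac{1-r^\sigma}{1-r}(1-r_m)=\frac2K(1-r_m)$.

Lemma 3 gives the upper bound in (a). It is at most $V+2$ because $(K-2)\sigma\le1/\ln2$.

The choice $\psi\equiv1$ gives a multiple of TV, with $U_0=1$ and $L_0=2/K$. So TV has factor at most $K/2$ on $\mathcal U$.

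**Lower bound in (a).** Let $R_f(\mathcal U_\eta)\le C<\infty$. Given $t\in(0,1]$, take the matrix with $t_1=t_2=t$ and all other $e_y=0$. It has $\sum_ye_y/\lambda=\frac2K(1/t-1)$, so it lies in $\mathcal U_\eta$ when $1/t\le(B+1)/2$. By (4),
$$\Phi(u_{\{1,2\}})=\big[G_1(1)+(K-1)G_1(0)\big]-\big[2G_1(\tfrac12)+(K-2)G_1(0)\big]\le\lambda\big[\Psi(t)-2r\Psi(rt)\big].$$
By concavity of $\phi_a$, and since $t_a\ge t$,
$$\Phi_a(p^a)=\phi_a(1-\tfrac1K)\ge\frac{\phi_a(1/K)}{K-1}=\frac{\lambda\Psi(t_a)}{K(K-1)}\ge\frac{\lambda\Psi(t)}{K(K-1)} .$$
Here $T_{KK}=\lambda$. Lemma 2 therefore gives $\Psi(1)>0$ and
$$\Psi(1)+\frac{\Psi(t)}{K-1}\le2C\big[\Psi(t)-2r\Psi(rt)\big].\tag{7}$$

Let $N$ be the number of integers $j\ge0$ with $r^{-j}\le(B+1)/2$. Apply (7) at $t=r^j$, drop the second term on the left, multiply by $(2r)^j$, and sum over $j<N$. The right side telescopes to at most $2C\Psi(1)$. Since $1-2r=1/(K-1)$,
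$$C\ge\tfrac{K-1}2\big(1-(2r)^N\big).\tag{8}$$
We have $r^{-(N+1)}>B$, so $(2r)^{N+1}=r^{\sigma(N+1)}<B^{-\sigma}$. Increasing $N$ by one changes the right side of (8) by at most $1/2$. Hence $C\ge V-\frac12$. For fixed $\eta$, the expansion of $\sigma$ gives $V=\frac12\log_2B+o(1)$.

**Part (b).** Now let $N$ count the $j\ge0$ with $r^{-j}\le(B+3)/4$. Then $N\le1+\log_2B$, so $2N\le K-1$. Choose $N$ disjoint pairs in $[K-1]$, give both classes of pair $j$ the parameter $t_y=r^j$, and set all other $e_y=0$. Since $r^{-j}-1\le\frac12(r^{-j-1}-1)$,
$$\sum_y\frac{e_y}\lambda=\frac2K\sum_{j<N}(r^{-j}-1)\le\frac4K\big(r^{-(N-1)}-1\big)\le\frac{B-1}K .$$
So this matrix lies in $\mathcal U_\eta$. Lemma 2 for pair $j$ gives $\Psi(1)>0$ and (7) at $t=r^j$ without its second term. Hence (8) holds again. Now $r^{-(N+2)}>B$, which gives $C\ge V-1$.

**Lower bounds in (c).** If $R_f(\mathcal U)\le C<\infty$, then (7) holds for all $t\in(0,1]$. Let $t\downarrow0$ and put $\Psi_0:=\Psi(0+)\le\Psi(1)$. We obtain
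$$(K-1)\Psi(1)+\Psi_0\le2C\,\Psi_0 .$$
Since $\Psi(1)>0$, this forces $\Psi_0>0$ and $C\ge K/2$. If $f$ is differentiable at $1$, then $\Psi_0=F'(0+)=0$, so no finite $C$ exists.

For TV the function $\Psi$ is constant. Then (7) at $t=1$, which uses only $T=I$, already gives $C\ge K/2$. At any other $T\in\mathcal U$, noisy TV is $\lambda$ times clean TV, so the factor is the same. ∎

### A.5 Proof of Theorem 3: symmetric noise

Put $\alpha:=2-\sigma$.

**Upper bound.** Take $\psi(t)=t^{1-\sigma}$ in Lemma 3, so that $U_0=\alpha\lambda^{1-\sigma}$. The function
$$\ln\big(mr_m^{1-\sigma}\big)=\sigma\ln m+(1-\sigma)\ln\frac{K-m}{K-1}$$
is concave in $m\in[1,K)$ and vanishes at $m=1$ and $m=2$. It is therefore nonpositive for $m\ge2$. This gives $mr_m^\alpha\le r_m$, and so $L_0\ge\lambda^{1-\sigma}$.

**Lower bound with $K$ outputs.** We may assume $K\ge11$ and $C:=R_f(\mathcal S)\le2$. Let $\lambda$ range over $(0,1)$, so that all divergences are finite. We have $D(Y)=F(\lambda)$, and this is positive by (3) applied to a constant classifier.

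Let $h_\theta$ output $Y$ with probability $1-\theta$, and a uniformly random label otherwise. Then
$$\mathrm{err}(h_\theta)=\tfrac{K-1}K\,\theta,\qquad D(h_\theta)=F((1-\theta)\lambda).$$
For $j\in\{0,1\}$, let $b_j$ output the symbol $2$ with probability $j/K$, independently of $Y$. Otherwise it outputs $Y$, with class $2$ reported as $1$. Then $\mathrm{err}(b_j)\ge\frac{K-1}K\cdot\frac{j+1}K$, and (4) gives
$$D(b_j)\ge(1-\tfrac jK)\big[(1-\tfrac2K)F(\lambda)+\tfrac4KF(r\lambda)\big].$$

Put $z:=\inf_\lambda F(r\lambda)/F(\lambda)\in[0,r]$. By (3) and continuity of $F$, for all $\lambda$,
$$F(\rho_j\lambda)\ge\gamma_jF(\lambda),\qquad\rho_j:=1-\tfrac{j+1}{CK},\qquad\gamma_j:=(1-\tfrac jK)(1-\tfrac{2-4z}K).$$
Iterate this $n=\lceil\ln r/\ln\rho_j\rceil$ times to get $z\ge\gamma_j^n>0$. Writing $z=2^{-\beta}$ and taking logarithms,
$$\beta\ln2\le\Big(1+\frac{CK\ln(1/r)}{j+1}\Big)\frac{j+2-2^{2-\beta}}{K-2}.$$

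Choose $j=0$ if $\beta\le2$, and $j=1$ otherwise. Since $2-2^{2-\beta}\le1+(\beta-2)\ln2$ and $\frac12<\ln2<1$, in both cases $j+2-2^{2-\beta}\le(j+1)\beta/2$. Hence
$$2(K-2)\ln2\le2+CK\ln(1/r)\le2+CK\ln2+\frac{2K}{K-2}.$$
For $K\ge11$ this implies $C\ge2-11/K$.

**One extra output.** Let the factor be $C<\infty$. As before, $F>0$ on $(0,1)$. Consider two classifiers that output $Y$ unless they use the extra symbol.

- The first uses it with probability $w$, independently of $Y$. It has objective $(1-w)F(\lambda)$ and the same error as $h_w$.
- The second uses it with probability $w$ on classes $1$ and $2$ only. By (4) its objective is at least $F(\lambda)-\frac{2w}K[F(\lambda)-2F(r\lambda)]$. It has the same error as $h_\theta$ with $\theta=\frac{2w}K(1-r)$.

Compare each with the family $h_\theta$ using (3), and let $w\downarrow0$. With $F'$ the left derivative, we get
$$\lambda F'(\lambda)\le CF(\lambda),\qquad(1-r)\lambda F'(\lambda)\le C\big[F(\lambda)-2F(r\lambda)\big].$$
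Now let $\beta:=\sup_\lambda\lambda F'(\lambda)/F(\lambda)\in[1,C]$. Integration gives $F(r\lambda)\ge r^\beta F(\lambda)$, and so $(1-r)\beta\le C(1-2r^\beta)$.

Suppose that $C<\alpha$. Then $\beta<\alpha$, and the concave function $k(x):=\alpha(1-2r^x)-(1-r)x$ is positive at $\beta$. Since $2r^\alpha=r$, we have $k(\alpha)=0$ and $k'(\alpha)=r\ln(2/r)-(1-r)$. The last expression is increasing in $r$ and positive at $r=3/8$, and $K\ge5$ means $r\ge3/8$. Thus $k\le0$ to the left of $\alpha$, a contradiction. The upper bound above holds for any number of outputs. ∎

### A.6 Proof of Theorem 4: known rates

**Lower bound.** We give the joint distributions of two classifiers with $Y$, multiplied by $K(K+2)$. Rows are outputs and columns are classes. For both classifiers, row $a\ge3$ has the entry $K$ in column $a$ and zeros elsewhere. The first two rows are
$$h:\ \begin{pmatrix}K&K&0&\cdots&0\\2&2&2&\cdots&2\end{pmatrix},\qquad h':\ \begin{pmatrix}K&2&1&\cdots&1\\2&K&1&\cdots&1\end{pmatrix}.$$
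Every full column sums to $K+2$, so $Y$ is balanced. All four displayed rows have the same sum $2K$.

In (6), columns $1$ and $2$ therefore contribute equally for the two classifiers. In every other column, $h'$ replaces the entries $(0,2)$ by their average. Convexity of $G_y$ gives $D(h)\ge D(h')$ for every $f$ and every $T\in\mathcal U$. The errors are in the ratio $(3K-2):2K$.

**Upper bound.** Put $\tau:=\frac{K-2}{3K-2}$ and take $g(t)=(t-\lambda\tau)_+$ in Lemma 3. Then $U_0=g'(\lambda)=1$. Note that $r_3\le\tau\le r$. For $m=2$, the quotient defining $L_0$ is $\frac{1-2r+\tau}{1-r}=1-\tau$. For $m\ge3$, it is $\frac{1-\tau}{1-r_m}\ge1-\tau$. So the factor is at most $\frac1{1-\tau}=\frac32-\frac1K$. ∎

### A.7 Proof of Theorem 5: sparse noise

Let $y'$ be the partner of $y$, and put $\lambda:=1-e_1-e_2$ and $d_y:=T_{yy}$. Then
$$(pT)_y=d_yp_y+(d_y-\lambda)p_{y'},\qquad K\tilde\pi_y=2d_y-\lambda .$$

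**Upper bound.** For $f(v)=(v-K/2)_+$ we have $D(h)=\mathbb E\,W(p)$, where
$$W(p):=\sum_y\big(d_yp_y+(d_y-\lambda)p_{y'}-d_y+\lambda/2\big)_+ .$$
Since $p_{y'}\le1-p_y$, term $y$ is at most $\lambda(p_y-\frac12)_+$. It is also at least $\lambda/2-(1-p_y)$. At most one coordinate of $p$ exceeds $1/2$, so
$$\tfrac\lambda2\,(1-\max_yp_y)\le\tfrac\lambda2-W(p)\le1-\max_yp_y .$$
Taking expectations shows that the factor is at most $2/\lambda\le2/(1-\eta)$.

**Lower bound.** Let $h$ report only the pair that contains $Y$. Its error is $1/2$, and its likelihood ratio $\tilde P/\tilde Q$ takes only the values $0$ and $K/2$.

Order the pairs cyclically, and put $\varepsilon_y:=\lambda/(2d_y)\le1/2$. On class $y$, let $h'$ output $y$ with probability $1-\varepsilon_y$, and otherwise the class in the same position of the next pair. All outputs have mass $1/K$, and $\mathrm{err}(h')$ is the average of the $\varepsilon_y$.

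Each posterior of $h'$ charges at most one class $y$ in any pair, with probability at most $1-\varepsilon_y$. The likelihood ratios in columns $y$ and $y'$ are then at most
$$\frac{Kd_y(1-\varepsilon_y)}{2d_y-\lambda}=\frac K2\qquad\text{and}\qquad\frac{K(d_{y'}-\lambda)}{2d_{y'}-\lambda}\le\frac K2 .$$
The likelihood ratio has mean one under $\tilde Q$. Convexity of $f$ on $[0,K/2]$ therefore gives
$$D(h')\le\tfrac2Kf(K/2)+(1-\tfrac2K)f(0)=D(h).$$
For $e_1=e_2=\eta/2$ we have $\mathrm{err}(h')=\frac{1-\eta}{2-\eta}$, which proves the bound. For $(e_1,e_2)=(0.7,0.2)$ we have $\mathrm{err}(h')=\frac12(\frac16+\frac1{16})=\frac{11}{96}$.

**Total Variation.** If $e_1=e_2\ge1/K$, all nonzero likelihood ratios of the perfect classifier are at least $1$. Its TV is then $1-2/K$, the same as that of $h$. So a classifier with error $1/2$ ties with one that has error $0$, and the factor is infinite. ∎
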